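# Weighting Travel Time Can Reduce Decentralized Optimal Merging to Its Minimum-Speed Capacity in Long Control Zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes a throughput limit for the merging controller of Xiao and Cassandras, in which each Connected and Automated Vehicle (CAV) minimizes its energy plus $\beta$ times its travel time while keeping a distance $\varphi v+\delta$. We retain all safety, speed and acceleration constraints. CAVs are assumed to enter at the speed limit, with bounded and strictly safe gaps on each road, and we study delays that are large but small relative to the length of the control zone. For every $\beta>0$, the average merging speed then approaches the *minimum* speed and the average headway approaches $\varphi+\delta/v_{min}$. For $\beta=0$, the headway approaches $\varphi+\delta/v_{max}$, which no controller can improve. For renewal arrivals whose mean rate lies between the two resulting capacities and whose peak rate exceeds both, any positive weight on travel time raises the largest delay from logarithmic to linear in the zone length.

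## I. INTRODUCTION

A congested freeway bottleneck often discharges fewer vehicles than it carried before the queue formed [1]. Coordinated CAVs might be expected to remove this capacity drop, because they learn of a conflict early and can absorb their delay far upstream.

Xiao and Cassandras [2], [3] proposed a decentralized controller for two roads meeting at a Merging Point (MP). On entering a Control Zone (CZ) of length $L$, each CAV minimizes a weighted sum of its travel time and energy under speed-dependent safety constraints. They obtained explicit trajectories and conditions under which constraints stay inactive. Related formulations cover multi-lane merging [4] and intersections [5], and single-vehicle energy-optimal trajectories under speed and acceleration bounds are classified in [6]. These analyses concern individual trajectories, with the performance of a stream assessed by simulation.

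Guarantees for streams exist for other designs, including polling-based coordination [7] and ramp metering [8]. The dependence of the discharge rate on the merging speed is modeled in [9]. To our knowledge, no earlier work determines which merging speeds, and hence which discharge rate, the optimization in [2] selects under congestion.

In this paper, we answer this question for long CZs, when CAVs enter at the speed limit with bounded and strictly safe gaps. With no weight on time, the controller attains the largest discharge rate that safety permits (Theorem 1). With any positive weight, it discharges at nearly the capacity of minimum-speed traffic while delays lie between a constant independent of $L$ and a small multiple of $L$ (Theorem 2). Theorem 3 turns these rates into sharp thresholds for renewal arrivals whose peak rate exceeds capacity. The loss is incurred by exact global minimizers, so it cannot be removed by solving the individual problems more completely, by choosing another positive weight, or by lengthening the CZ. It is a "faster-is-slower" effect, a term we borrow from pedestrian dynamics [10].

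The cause is that a CAV may cross the MP earlier if it crosses more slowly, and a delayed CAV can slow down at little cost in energy. The difficulty is that the CAV ahead on the same road may obstruct this maneuver. We handle this without computing any constrained arc.

Section II states the model and Section III contains the analysis. Section IV evaluates the capacities for typical parameters, and Section V concludes.

## II. PROBLEM FORMULATION

CAVs $1,2,\dots$ cross the MP in their order of entry into the CZ. CAV $i$ enters at time $t_i$ and reaches the MP at time $T_i$ with speed $w_i$. It obeys
$$x_i'=v_i,\qquad v_i'=u_i,\qquad x_i(t_i)=0,\qquad x_i(T_i)=L. \tag{1}$$
Its predecessor on the same road is denoted by $p$. We write $V=v_{max}$, $W=v_{min}$, $\Delta=V-W$ and $B=-u_{min}$. We take $W,\Delta,B,u_{max},\varphi>0$ and $\delta\ge0$, and set
$$h(v):=\varphi+\delta/v .$$

**Assumption 1:** As in [2], a CAV that has passed the MP keeps its merging speed.

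**Constraint 1** (Rear-end safety): For $t\in[t_i,T_i]$,
$$g_i(t):=x_p(t)-x_i(t)-\varphi v_i(t)-\delta\ge0. \tag{2}$$

**Constraint 2** (Safe merging): For $i\ge2$,
$$w_{i-1}(T_i-T_{i-1})\ge\varphi w_i+\delta. \tag{3}$$

**Constraint 3** (Vehicle limits):
$$W\le v_i\le V,\qquad -B\le u_i\le u_{max}. \tag{4}$$

**Problem.** Given the earlier trajectories and $\beta\ge0$, CAV $i$ solves
$$\min_{u_i,T_i}\ \beta(T_i-t_i)+E_i,\qquad E_i:=\tfrac12\int_{t_i}^{T_i}u_i^2\,dt, \tag{5}$$
subject to (1)–(4). A feasible problem has a minimizer by weak compactness, since controls and travel times are bounded. Our results hold for every choice of global minimizers.

**Assumption 2:** Every CAV enters at speed $V$. There are constants $h(V)<G_1\le G_2$ such that, on each road, the first entry occurs in $[0,G_2]$ and the gaps between successive entries lie in $[G_1,G_2]$.

The explicit formulas of [2] assume inactive constraints at entry, but problem (5) does not require this. We give the first CAV on each road a fictitious predecessor that enters $G_2$ earlier and keeps speed $V$, which imposes no restriction. A *run* is a maximal sequence of consecutive CAVs from one road. It has at most $k:=\lfloor G_2/G_1\rfloor+1$ members.

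Dividing (3) by $w_{i-1}$, summing, and using $z\ge1+\ln z$ gives, for $i<j$,
$$T_j-T_i\ \ge\ (j-i)\varphi+\varphi\ln\frac{w_j}{w_i}+\sum_{l=i}^{j-1}\frac{\delta}{w_l}\ \ge\ (j-i)h(V)-\varphi\ln\frac VW. \tag{6}$$
Thus no controller satisfying (3)–(4) sustains a rate above $1/h(V)$.

The *delay* of CAV $i$ is $D_i:=T_i-t_i-L/V$. Fix units, a large number $K$, and $L\ge K$. Let $M$ be the first index for which (5) is infeasible or the delay exceeds $L/K$. CAV $i$ is *congested* if $i<M$ and $D_i\ge K$.

Unless stated otherwise, $c,C>0$ depend only on $V,W,B,u_{max},\varphi,\delta,\beta,G_1,G_2$ and may change between occurrences. Terms $o(1)$ vanish as $K\to\infty$ with all other parameters fixed, uniformly in $L\ge K$, the arrivals and the minimizers.

## III. DISCHARGE RATE OF THE DECENTRALIZED CONTROLLER

Extend each trajectory backward in time at speed $V$. Define its *lag* $y_i(t):=V(t-t_i)-x_i(t)$ and its *braking* $b_i:=y_i''=-u_i$. Then $y_i=0$ before entry, $0\le y_i'\le\Delta$, $y_i(T_i)=VD_i$, and
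$$g_i=y_i+\varphi y_i'-y_p+\sigma_i,\qquad \sigma_i:=V\big(t_i-t_p-h(V)\big)\in[c,C]. \tag{7}$$
We drop the index $i$ when it is clear.

### A. Feasibility and Optimal Control when $\beta=0$

**Lemma 1:** Every optimal lag is convex. Hence $0\le b_i\le B$ and $E_i\le B\Delta/2$.

*Proof:* By induction, assume that $y_p$ is convex. Let $\hat y$ be the convex envelope of $y$ on $[t_i,T]$. It has the same end values, and $\hat y'(t_i)=0$ because $0\le\hat y\le y$. On each component of $\{\hat y<y\}$, it is affine and tangent to $y$ at both ends, except that its slope may exceed $y'$ at $T$. Its margin (7) is therefore concave on the component and nonnegative at both ends, so (2) holds.

The crossing time is unchanged, the merging speed has not increased, and (4) holds. Finally, $\hat y''$ vanishes on the components and equals $y''$ almost everywhere else. So $\hat y$ uses strictly less energy unless $\hat y=y$. ∎

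**Lemma 2:** Let $\beta=0$ and $D_i>0$. Then $T_i=T_j+(\varphi w_i+\delta)/w_j$ for $j=i-1$ or $j=p$. Moreover, $V-w_i\le2V^2D_i/L$.

*Proof:* Suppose that (3) is strict and $g(T)>0$. Stop braking at a time $\tau$ slightly before the end of the support of $b$, and coast to the MP. Both terminal inequalities stay strict by continuity. The new margin is concave after $\tau$ and nonnegative at both ends, so (2) holds. The energy has decreased, a contradiction. This proves the first claim.

Next, replace $b$ on $[t_i,T]$ by its nonincreasing rearrangement, and then coast. The energy and final speed are unchanged, and neither $y$ nor $y'$ decreases. If $b$ has changed, the MP is reached strictly later, so both terminal inequalities become strict. The margin is affine after $T$, so (2) holds throughout. The new trajectory is thus optimal, contradicting the first claim.

Hence $y'$ is concave on $[t_i,T]$, and $VD_i\ge\frac12(V-w_i)L/V$. ∎

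We next construct comparison trajectories. Let
$$Y_p(t):=\frac1\varphi\int_{-\infty}^te^{-(t-\tau)/\varphi}y_p(\tau)\,d\tau,\qquad X(t):=V(t-t_i)-Y_p(t)+\sigma_i .$$
Then $Y_p+\varphi Y_p'=y_p$ and $X+\varphi X'+\delta=x_p$. Thus $X$ follows $p$ along the constrained arc of [2] at all times. For $t\ge T_p$,
$$\begin{gathered}Y_p''(t)=Y_p''(T_p)e^{-(t-T_p)/\varphi},\qquad X'(t)=w_p+\varphi Y_p''(t),\\ X(t)-L=w_p(t-T_p)-\varphi X'(t)-\delta.\end{gathered} \tag{8}$$
The margin $g_i$ is also nonnegative before entry. Hence, on $(-\infty,T_i]$,
$$d:=X-x_i=y_i-Y_p+\sigma_i\quad\text{satisfies}\quad d+\varphi d'=g_i,\quad d\ge0. \tag{9}$$
Squaring $b_p=Y_p''+\varphi Y_p'''$ and integrating gives a form of the familiar string stability of constant time headway (see [11]):
$$\tfrac12\int_{-\infty}^t(Y_p'')^2\le E_p-\tfrac\varphi2Y_p''(t)^2. \tag{10}$$

Let $\chi$ be a fixed smooth monotone step, rescaled to rise from $0$ to $1$ on $[t_i,t_i+\sqrt K]$. For $2\le i\le M$, $0\le\mu\le1$ and $0\le s\le C$, consider the lag
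$$\tilde y:=\chi\cdot\big((1-\mu)Y_p+s\big). \tag{11}$$
While $\chi$ rises, convexity and $D_p\le L/K$ give $y_p'=O(1/K)$ and $y_p=O(K^{-1/2})$. On that interval, therefore, $\tilde y\ge0$, $0\le\tilde y'=O(K^{-1/2})$ and $\tilde y''=O(1/K)$. For large $K$, (2) and (4) hold there and the energy spent is $o(1)$. Afterward, (4) holds, the braking is $(1-\mu)Y_p''$, and the margin is $\sigma_i+s-\mu y_p$.

**Lemma 3:** Let $\beta\ge0$ and let $K$ be large. Problem (5) is feasible for every $i\le M$. There are constants $C_1,C_2$ such that, for $2\le i\le M$,
$$T_i-T_{i-1}\le C_1,\qquad c\le T_i-T_p\le C_2,\qquad |D_i-D_{i-1}|\le C.$$

*Proof:* Put $C_0=VG_2/W$. Let $C_1=C_0+(B\Delta/2+1)/\beta$ if $\beta>0$, and $C_1=C_0$ otherwise. Let $C_2=(k+1)C_1+G_2$. CAV 1 keeps speed $V$. Assume the bounds for all earlier CAVs, so that $0\le T_{i-1}-T_p\le kC_1+G_2$.

Use (11) with $\mu=0$ and $s=X(T_{i-1}+C_0)-L-\sigma_i$. By (8), $0\le s\le VC_2$. This trajectory crosses at $T_{i-1}+C_0$, satisfies (2)–(4), and has energy at most $B\Delta/2+1$.

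If $\beta>0$, comparing costs gives $T_i-T_{i-1}\le C_1$. If $\beta=0$, this follows from Lemma 2 when $D_i>0$, and from $t_i-t_{i-1}\le G_2$ when $D_i=0$. The other bounds follow from this one, (3) and Assumption 2. ∎

Thus $M$ is simply the first CAV delayed by more than $L/K$.

**Theorem 1:** Under Assumptions 1–2, let $\beta=0$ and let $K$ be large. Every CAV $i<M$ has $w_i\ge V(1-2V/K)$, and either $D_i=0$ or
$$T_i-T_{i-1}\le\frac{h(V)}{1-2V/K}.$$

*Proof:* The speed bound is the second claim of Lemma 2. Substitute it in the first claim and use $T_p\le T_{i-1}$. ∎

### B. Optimal Control when $\beta>0$

Call a CAV *$\theta$-slow* if $w_i=W$ and $E_i\le\theta$. We show that, under congestion, each road has a $\theta$-slow CAV at least once in every $C/\theta$ CAVs. We then show that the next $c/\theta$ CAVs on that road merge at nearly speed $W$. Using both facts for all small $\theta$ yields Theorem 2.

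#### 1) CAVs that brake little near the MP

**Lemma 4:** Let $\tau_0<\tau_1<\tau_2$ be Lebesgue points of an optimal $b$ in $(t_i,T)$. Write $\tau_1=a\tau_0+(1-a)\tau_2$ and $\bar b=ab(\tau_0)+(1-a)b(\tau_2)$.

(a) If $b(\tau_0),b(\tau_2)<B$ and $g>0$ on $[\tau_2-\varphi,\tau_2]$, then $b(\tau_1)\le\bar b$.

(b) If $y'(\tau_0)>0$, $b(\tau_1)<B$, $b(\tau_2)>0$ and $g>0$ on $[\tau_0,\max(\tau_1,\tau_2-\varphi)]$, then $b(\tau_1)\ge\bar b$.

*Proof:* Choose sets $S_r$ of positive measure shrinking to $\tau_r$, on which $b$ tends uniformly to $b(\tau_r)$. Let $\pi_r$ be the uniform probability density on $S_r$. Define $\psi$, zero before $S_0$, by
$$\psi''=\hat a\pi_0-\pi_1+(1-\hat a)\pi_2,$$
where $\hat a\to a$ is chosen so that $\psi$ vanishes after $S_2$. Then $\psi\ge0$. It is convex and nondecreasing before $S_1$, concave between $S_0$ and $S_2$, and convex after $S_1$. The perturbations $y\pm\nu\psi$, for small $\nu>0$, preserve the terminal time and state.

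For (a), we may assume $b(\tau_1)>0$. The braking of $y+\nu\psi$ stays in $[0,B]$ with the same integral, so (4) holds. For $t\le\inf S_2-\varphi$ we have $\psi+\varphi\psi'\ge0$. This is clear up to $\sup S_0$, and afterward concavity gives $\psi(t)+\varphi\psi'(t)\ge\psi(t+\varphi)$. On the rest of the support, $g$ is bounded away from zero. The perturbation is feasible, so $\int b\psi''\ge0$.

For (b), use $y-\nu\psi$. Its speed is at most $V$ because $y'(\tau_0)>0$. Its speed is at least $W$, because it has not decreased before $S_1$ and is nonincreasing after $S_0$. The control bounds hold for small $\nu$. For $t\ge\max(\sup S_1,\sup S_2-\varphi)$, convexity gives $\psi(t)+\varphi\psi'(t)\le\psi(t+\varphi)=0$. On the rest of the support, $g$ is bounded away from zero. Hence $\int b\psi''\le0$.

Shrinking the sets proves both claims. ∎

Let $A_i:=\int_{T_i-4\varphi}^{T_i}b_i\,dt$ be the speed lost just before the MP.

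**Lemma 5:** For large $K$, every congested CAV $i$ satisfies at least one of the following:

1. $A_i\ge c$.
2. $p=i-1$ and $A_i\ge cA_p$.
3. $w_i=W$ and $E_i\le CA_i+o(1)$.

*Proof:* Assume that $A=A_i$ is below a sufficiently small constant. Let $I=[T-4\varphi,T-\varphi]$.

*Case 1: $g(\tau)=0$ for some $\tau\in I$.* By (9), $d'(\tau)=-d(\tau)/\varphi\le0$, so $d(\tau)+(T-\tau)d'(\tau)\le0$. Taylor's formula with $d''=b-Y_p''$ gives
$$d(T)+\int_{T-\varphi}^T(T-t)Y_p''(t)\,dt\le4\varphi A.$$
By (8) and $c\le T-T_p\le C_2$, this implies
$$d(T)\le CA,\qquad Y_p''(T_p)\le CA. \tag{12}$$
Since $Y_p''(T_p)\ge e^{-4}A_p/\varphi$, alternative 2 holds if $p=i-1$.

Suppose instead that $p<i-1$. As $d(T)=X(T)-L$, (8) and (12) give $T-T_p\le h(w_p)+CA$. Also $v_i(\tau)=X'(\tau)-d'(\tau)\ge w_p$, so $w_i\ge w_p-A$. Now (6) gives $T-T_p\ge h(w_p)+\varphi-CA$, a contradiction for small $A$.

*Case 2: $g>0$ on $I$.* Convexity and $D_i\le L/K$ give $y'(t_i+\varphi)=o(1)$. Choose Lebesgue points $\tau_0\in(t_i,t_i+\varphi)$ with $b(\tau_0)=o(1)$, and $\tau_2\in(T-2\varphi,T-\varphi)$ with $b(\tau_2)\le A/\varphi$. By Lemma 4(a), $b\le A/\varphi+o(1)$ almost everywhere between them. Therefore
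$$2E_i\le\Delta A/\varphi+BA+o(1).$$

Suppose that $w_i>W$. Since the delay is large, $0<y'<\Delta$ on $[T-4\varphi,T]$. For a small constant $\xi>0$, put
$$\psi(t)=1-\xi-e^{(T-t)/\varphi}\quad\text{on }[T-\varphi,T].$$
On this interval $\psi+\varphi\psi'=1-\xi$ and $\psi''<0$, and $\psi(T)=-\xi$.

As $A$ is small, there are sets $S_0\subset[T-4\varphi,T-3\varphi]$ and $S_1\subset[T-2\varphi,T-\varphi]$, each of measure $\varphi/2$, on which $b\le B/2$. Extend $\psi$ to a $C^1$ function vanishing before $I$, with $\psi''=a_0\mathbf 1_{S_0}+a_1\mathbf 1_{S_1}$ on $I$. The sets are at least $\varphi$ apart, so the two matching conditions give $|a_0|,|a_1|\le C$.

For small $\nu>0$, the lag $y+\nu\psi$ satisfies (2) and (4). It reaches the MP earlier by $\xi\nu/w_i+O(\nu^2)$. The function $x_{i-1}-x_i-\varphi v_i-\delta$ has Lipschitz constant $\Delta+\varphi B$. So the new margin in (3) is at least
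$$\nu\big[1-\xi-(\Delta+\varphi B)\xi/W\big]-O(\nu^2),$$
which is positive for small $\xi$ and $\nu$. The cost changes by at most $\nu(CA-\beta\xi/V)+O(\nu^2)<0$. This contradiction proves alternative 3. ∎

#### 2) Slow CAVs recur

**Lemma 6:** There is a constant $C_3$ such that, for $0<\theta\le1$ and $K$ large depending on $\theta$, any $\lceil C_3/\theta\rceil$ successive CAVs of one road that are all congested include a $\theta$-slow CAV.

*Proof:* Suppose not. Discard at most $k$ CAVs so that the first remaining one starts a run. In this proof, label the remaining CAVs $1,\dots,n$, and their predecessor on that road $0$. Applying Lemma 5 along each run gives
$$A_j\ge c\theta,\qquad1\le j\le n. \tag{13}$$

Put $\ell_0=y_0(T_0+C_2)$ and $\ell_j=\ell_{j-1}-\sigma_j$. These numbers are positive for large $K$. By (7),
$$y_j(T_j)-\ell_j=y_0(T_0)-\ell_0+V\big(T_j-T_0-jh(V)\big).$$
At least $n/k$ CAVs of the other road cross between $T_0$ and $T_n$. Hence (6) and Lemma 3 give
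$$y_n(T_n)-\ell_n\ge cn-C,\qquad y_j-\ell_j\le Cn\ \text{ on }(-\infty,T_j+C_2]. \tag{14}$$

Let $\kappa=c_0\theta/n\le\varphi^{-2}$, with $c_0$ a sufficiently small constant. We prove by induction that
$$F_j:=Y_j''-\kappa(Y_j-\ell_j)\ge0\quad\text{on }(-\infty,T_j+C_2]. \tag{15}$$
For $j=0$, this holds because $Y_0\le y_0\le\ell_0$. Assume it for $j-1$, drop the index $j$, and set $f:=b-\kappa(y-\ell)$.

*Step 1: Times at which (2) is active.* At Lebesgue points of $b$ before $T$, (9) gives
$$f=F_{j-1}+(\varphi^{-2}-\kappa)d+\frac{\varphi g'-g}{\varphi^2}\ \ge\ \frac{\varphi g'-g}{\varphi^2}.$$
Thus $f\ge0$ at any such point where $g=0$, since $g'=0$ there. Moreover, if $g(\tau)=0$ at any $\tau<T$, the mean of $f$ over $[\tau,\tau+r]$ is at least $-O(r)$.

*Step 2: Once $f$ is negative, it stays negative until $T$.* Suppose that $\tau_1<\tau_3<T$ are Lebesgue points with $f(\tau_1)<0\le f(\tau_3)$. Then $y(\tau_1)>\ell>0$, so $y'(\tau_1)>0$. Also $b(\tau_1)<b(\tau_3)\le B$, and $g(\tau_1)>0$ by Step 1. Let $(\alpha,\omega)$ be the component of $\{t<T:g>0,\ y'>0\}$ containing $\tau_1$.

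Either $g(\alpha)=0$, or $y'(\alpha)=0$ and hence $y(\alpha)=0$. By Step 1 in the first case, and by $f\ge-\kappa y$ in the second, there is a Lebesgue point $\tau_0\in(\alpha,\tau_1)$ with $f(\tau_0)>f(\tau_1)$.

If $\tau_3\le\omega$, put $\tau_2=\tau_3$. Otherwise $g(\omega)=0$, and Step 1 provides a Lebesgue point $\tau_2\in(\omega,\min(\omega+\varphi,T))$ with $f(\tau_2)>f(\tau_1)$. In both cases $b(\tau_2)>b(\tau_1)\ge0$.

Lemma 4(b) and the convexity of $y$ now give $f(\tau_1)\ge\min(f(\tau_0),f(\tau_2))$, a contradiction. So there is $\tau^*\le T$ with $f\ge0$ almost everywhere before $\tau^*$ and $f<0$ almost everywhere on $(\tau^*,T)$.

*Step 3: Completing the induction.* The function $F_j$ is the exponential average of the past values of $f$, so $F_j\ge0$ up to $\tau^*$. On $(\tau^*,T)$ we have $b\le C\kappa n=Cc_0\theta$ by (14). For small $c_0$, (13) then shows that at least half of $A_j$ is accumulated on $[T-4\varphi,\tau^*]$. Therefore, on $[\tau^*,T+C_2]$,
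$$Y_j''\ge\frac{A_j}{2\varphi}e^{-4-C_2/\varphi}\ge Cc_0\theta\ge\kappa(Y_j-\ell_j),$$
again for small $c_0$. This proves (15).

Finally, multiply (15) for $j=n$ by $Y_n'$ and integrate over the times when $Y_n>\ell_n$. This yields $Y_n-\ell_n\le\Delta/\sqrt\kappa$. Since $y_n\le Y_n+\varphi\Delta$, (14) gives $cn-C\le C\sqrt{n/\theta}$. Hence $n\le C/\theta$, which is false if $C_3$ is large enough. ∎

#### 3) Low merging speeds persist

Define
$$\bar T_i:=T_{i-1}+\frac{\varphi W+\delta}{w_{i-1}},\qquad e_i:=T_i-\bar T_i\in[0,C_1].$$
By (3),
$$w_i-W\le Ve_i/\varphi,\qquad|T_i-T_{i-1}-h(W)|\le e_i+Ce_{i-1}. \tag{16}$$

**Lemma 7:** Let $i$ be congested.

(a) If $p=i-1$, then $E_i\le E_p+o(1)$ and
$$e_i^2\le C\big[(w_p-W)^2+E_p-E_i\big]+o(1).$$

(b) For every $\gamma>0$ there are $c_\gamma,C_\gamma>0$ with the following property. If $p<i-1$, $0<\theta\le c_\gamma$, $E_p\le3\theta$ and $w_p-W\le c_\gamma$, then
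$$E_i+\beta e_i\le E_p+\gamma(w_p-W)^2+C_\gamma\theta^2+o(1).$$

*Proof:* Use (11) with $\mu=\sigma_i/y_p(T_p+C_2)$, so that (2) holds up to $T_p+C_2$. Since $D_p\ge K-C$, we have $\mu=o(1)$. On $[T_p,T_p+C_2]$ we also have $\mu Y_p=\sigma_i+o(1)$. The position and speed of (11) on this interval are therefore
$$\tilde x=X-s+o(1),\qquad\tilde v=X'+o(1). \tag{17}$$

(a) Let $X$ reach the MP at time $\hat T$ with speed $\hat w$. By (8) and (9), $T_p<\hat T\le T_i$. With $s=0$, the comparison trajectory crosses at $\hat T+o(1)$, and (2) implies (3). Optimality, (8) and (10) give
$$\beta(T_i-\hat T)+\frac{(\hat w-w_p)^2}{2\varphi}\le E_p-E_i+o(1).$$
By (8), $e_i=T_i-\hat T+\varphi(\hat w-W)/w_p$. The claim follows because $0\le T_i-\hat T\le C_1$.

(b) Put $\eta:=X'(\bar T_i)-W=w_p-W+\varphi Y_p''(\bar T_i)$. By Cauchy–Schwarz, $Y_p''\le\sqrt{E_p/\varphi}$, so $\eta$ is small when $c_\gamma$ is small. Another CAV crosses between $p$ and $i$, so (3) gives
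$$\bar T_i-T_p\ge(\varphi W+\delta)(1/w_p+1/V).$$
By (8), $X(\bar T_i)-L\ge2c_1-\varphi\eta$, where $c_1:=W(\varphi W+\delta)/(2V)$.

Let $R=c_1/(\eta+\theta)$. For large $K$, the interval $[\bar T_i-R,\bar T_i]$ lies where $\chi=1$. On it, add to (11) the constant braking $(\eta+o(1))/R$ that makes the final speed exactly $W$. Extra braking preserves (2), and (4) holds for small $c_\gamma$. The distance lost is at most $c_1/2+o(1)$. By (17), we can therefore choose $0\le s\le C$ so that the MP is reached exactly at $\bar T_i$. Then (3) holds with equality.

Optimality, (10) and Cauchy–Schwarz give
$$E_i+\beta e_i\le E_p-\tfrac\varphi2Y_p''(\bar T_i)^2+\eta\sqrt{2E_p/R}+\frac{\eta^2}{2R}+o(1).$$
The two terms containing $R$ sum to at most $C(\eta^{3/2}\theta^{1/2}+\eta\theta+\eta^3+\eta^2\theta)$. By Young's inequality, for small $c_\gamma$ this is at most $\min(\gamma/2,1/(4\varphi))\,\eta^2+C_\gamma\theta^2$. Finally, use $\eta^2\le2(w_p-W)^2+2\varphi^2Y_p''(\bar T_i)^2$. ∎

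**Lemma 8:** Let $\theta$ be small and let $K$ be large depending on $\theta$. If a congested CAV is $\theta$-slow, then the next $\lfloor c/\theta\rfloor$ CAVs of its road satisfy $e_j\le C\sqrt\theta$, for as long as they are congested.

*Proof:* Let $i<j$ belong to one run. At most $k$ applications of Lemma 7(a) and (16) give
$$e_j^2\le C\big[(w_i-W)^2+E_i-E_j\big]+o(1).$$
For the run containing the slow CAV, let $i$ be that CAV and put $Q=E_i\le\theta$. For each later run of this road, let $i$ be its first CAV and put $Q=E_i+\beta e_i$. In both cases $(w_i-W)^2\le C(Q-E_i)$, by (16) and $w_i-W\le\Delta$. Hence there is a constant $\gamma>0$ such that, within the run,
$$E_j+\gamma(w_j-W)^2\le Q+o(1)\quad(j\ge i),\qquad e_j^2\le CQ+o(1)\quad(j>i). \tag{18}$$

While $Q\le2\theta$, Lemma 7(b) applies with this $\gamma$ to the first CAV of the next run. It shows that $Q$ increases by at most $C\theta^2+o(1)$ per run. So $Q\le2\theta$ for at least $\lfloor c/\theta\rfloor$ further runs. The claim follows from (18), and from $\beta e_i\le Q$ for the first CAV of each of these runs. ∎

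**Theorem 2:** Under Assumptions 1–2, let $\beta>0$ and $\varepsilon>0$. There are $N$ and $K_\varepsilon$, independent of $L$ and of the arrival times, with the following property. If $L\ge K\ge K_\varepsilon$, $D_n\ge K$ and $n+N<M$, then
$$\frac1N\sum_{i=n+1}^{n+N}(w_i-v_{min})\le\varepsilon,\qquad\frac1N\sum_{i=n+1}^{n+N}\left|T_i-T_{i-1}-\varphi-\frac\delta{v_{min}}\right|\le\varepsilon.$$

*Proof:* We adapt the standard argument that a porous set has measure zero. Fix $\zeta>0$, and call CAV $i$ *exceptional* if $e_i>\zeta$. Consider the largest possible number of exceptional CAVs among $m$ successive CAVs of one road that are all congested. This integer is nonincreasing in $K$, so it equals a constant $\Phi(m)$ for large $K$. The function $\Phi$ is subadditive, so $\Phi(m)/m$ has a limit $\rho\ge0$.

For large $m$, take $\theta=4C_3/m$. By Lemma 6, the first half of any such block contains a $\theta$-slow CAV. By Lemma 8, it is followed within the block by at least $c'm$ successive nonexceptional CAVs, where $c'>0$ does not depend on $m$. Removing these leaves two blocks, so
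$$\Phi(m)\le\max_{m_1+m_2\le(1-c')m}\big[\Phi(m_1)+\Phi(m_2)\big].$$
Dividing by $m$ and letting $m\to\infty$ gives $\rho\le(1-c')\rho$. Hence $\rho=0$.

Given $N$, Lemma 3 shows that CAVs $n,\dots,n+N$ are congested with parameter $K/2$ once $K$ is large. Apply $\rho=0$ to both roads and recall that $e_i\le C_1$. For $N$ large, and then $K$ large, the average of $e_i$ over these CAVs is at most $2\zeta$. The theorem follows from (16) on choosing $\zeta$ small. ∎

**Remark 1:** Let $\delta>0$. By (6), a burst arriving at a rate above $1/h(V)$ raises the delay to $K$ within a number of CAVs independent of $L$. Suppose that later entries alternate between the roads with a constant spacing strictly between $h(V)$ and $h(W)$. On their own, these CAVs could all pass at speed $V$ without any control. After the burst, Theorem 2 shows that their delays grow linearly until they exceed $L/K$.

### C. Random Arrivals

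Let the first entry times be fixed, and let the two roads have independent sequences of i.i.d. gaps in $[G_1,G_2]$. Let $\lambda$ be the total arrival rate. The *peak rate* is $1/a_1+1/a_2$, where $a_r$ is the essential infimum of the gaps on road $r$. Put $H=h(V)$ if $\beta=0$, and $H=h(W)$ if $\beta>0$.

**Theorem 3:** Under Assumptions 1–2, the following hold for every sufficiently large $K$ and all $L\ge K$. The constants may depend on $K$ and on the gap distributions, but not on $L$.

(a) If $\lambda<1/H$, then for all $n$ and $z$,
$$P(n<M,\ D_n>z)\le Ce^{-cz},\qquad P(M\le n)\le Cne^{-cL}.$$

(b) If $\lambda>1/H$ and the peak rate exceeds $1/h(V)$, then $\mathbb E[M]\le CL$.

*Proof:* The gaps in progress at time $t_j$ are bounded, and later gaps are independent of the past. Hoeffding's inequality [12], applied to each road, gives for fixed $\varepsilon>0$
$$P\big(|t_{j+r}-t_j-r/\lambda|>\varepsilon r\ \big|\ \text{entries up to }t_j\big)\le Ce^{-cr}. \tag{19}$$

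(a) Choose $\varepsilon$ with $H+2\varepsilon<1/\lambda$. Suppose that $n<M$ and $D_n\ge K$. Let $j$ be the smallest index such that $D_j,\dots,D_n$ are all at least $K$, so that $D_j\le K+C$. Theorem 1, or Theorem 2 applied to successive blocks, gives
$$D_n\le C+(n-j)(H+\varepsilon)-(t_n-t_j).$$
For large $z$, the event $D_n>z$ thus requires $t_n-t_{n-r}\le r(H+\varepsilon)$ for some $r\ge cz$. Summing (19) over $r$ proves the first bound. The second follows because $M=l$ implies $D_{l-1}>L/K-C$.

(b) Choose $\varepsilon$ with $H>1/\lambda+3\varepsilon$. By Theorem 2, or by (6) if $\beta=0$, there is $N$ such that $T_{n+N}-T_n\ge N(H-\varepsilon)$ whenever $D_n\ge K$ and $n+N<M$. By (19), there is $C'$ such that, given the entries up to any $t_l$,
$$t_{l+q}-t_l\le q(1/\lambda+\varepsilon)+C'\quad\text{for all }q \tag{20}$$
with probability at least $1/2$.

Start from any index $j$. If the next $r$ complete gaps on each road are close to their infimum, then $t_{j+r}-t_j\le r(h(V)-c)+C$. By (6), a sufficiently large constant $r$ then gives $D_l\ge K+C'$ for $l=j+r$, unless $M\le l$. This event has conditional probability at least a positive constant.

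If (20) also holds, induction gives $D_{l+qN}\ge K+qN\varepsilon$ whenever $l+qN<M$. Hence $M\le j+CL$. Only the next $CL$ entries are involved. So each successive group of $CL$ entries forces $M$ to have occurred with conditional probability at least $c$, and the claim follows. ∎

**Remark 2:** Suppose that $1/h(W)<\lambda<1/h(V)$ and that the peak rate exceeds $1/h(V)$. Consider the first $\lfloor L^2\rfloor$ CAVs. With probability tending to one as $L\to\infty$, their largest delay is $O(\log L)$ if $\beta=0$. For the same arrivals and any fixed $\beta>0$, one of them is delayed by more than $L/K$.

## IV. NUMERICAL EXAMPLES

Table I evaluates the two thresholds of Theorem 3 for $\varphi=1.8$ s and $v_{max}=30$ m/s, the values used in [2].

**Table I. Long-zone capacity in CAVs per hour**

| $\delta$ (m) | $v_{min}$ (m/s) | $\beta=0$ | any $\beta>0$ | Loss |
|---|---|---|---|---|
| 0 | 10 | 2000 | 2000 | 0% |
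| 5 | 10 | 1831 | 1565 | 14% |
| 7.5 | 10 | 1756 | 1412 | 20% |
| 7.5 | 2 | 1756 | 649 | 63% |

The simulations in [2] set $\delta=0$. Theorem 2 still predicts low merging speeds in that case, but they cost no capacity. For any $\delta>0$, the fraction of capacity retained tends to zero as $v_{min}\to0$.

For an instance of Remark 2, take the third row and let the gaps on each road be uniform on $[2.5,6.5]$ s. The demand is 1600 CAVs per hour, or one every 2.25 s. Under congestion in a long CZ, the delay falls by about 0.20 s per CAV when $\beta=0$. It grows by about 0.30 s per CAV for every $\beta>0$.

## V. CONCLUSIONS

For CAVs entering a long CZ at the speed limit with bounded, strictly safe gaps, we have determined the congested discharge rate of decentralized optimal merging. It is $1/(\varphi+\delta/v_{max})$ when travel time has no weight, and $1/(\varphi+\delta/v_{min})$ for every positive weight. Recovering the lost capacity while rewarding travel time therefore requires changing problem (5) itself. Pricing or constraining the merging speed are natural candidates.

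The results are asymptotic. We have not estimated $K$, which depends on $\beta$ and the other parameters, so we make no claim about a particular length such as the 400 m used in [2]. Quantitative thresholds, lower entry speeds and delays beyond $L/K$ remain open.
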